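# Multivariate polynomial regression under monotonicity constraints: the pointwise price of least squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares regression with polynomials of degree $n$ in each of $V$ variables, constrained to be nondecreasing in every variable. The design is a regular grid and the errors are Gaussian. When the true function belongs to the constrained model, the constraint can only reduce the error averaged over the design. We show that it can nevertheless multiply the mean squared error at an interior point by $D^{1-o(1)}$, where $D$ is the number of coefficients. This holds in every dimension $V\ge1$, for suitable true polynomials and all sufficiently large samples. The exponent is optimal, since the factor never exceeds $D$. For $V\ge2$, a factor $n^{V-1-o(1)}$ already occurs with polynomially many observations. As a consequence, for monotone functions with $r>48V$ bounded derivatives and $I$ observations, the worst-case pointwise rate is polynomially slower than that of unconstrained regression, for every deterministic degree up to $I^{1/(50V)}$.

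**Keywords.** polynomial regression, monotonicity, shape constraints, least squares, pointwise bias, rate of convergence

## 1 Introduction

This article asks what a correct monotonicity constraint can cost in polynomial regression.

Let $Q=[-1,1]^V$. We cut $Q$ into $I=N^V$ equal cubes and observe, at their centres $X_i$,
$$Y_i=f(X_i)+e_i, \tag{1}$$
where the errors are independent with law $\mathcal N(0,\sigma^2)$. Let $\mathcal P_n$ be the space of polynomials of degree at most $n<N$ in each variable. Its dimension is $D=(n+1)^V$. Let $\mathcal C_n\subset\mathcal P_n$ be the cone of those which are nondecreasing in each variable on $Q$. We compare the ordinary least squares fit $\tilde f\in\mathcal P_n$ with
$$\hat f=\operatorname*{argmin}_{P\in\mathcal C_n}\ \sum_{i=1}^I (Y_i-P(X_i))^2 . \tag{2}$$

Wahl and Espinasse [16] designed a corner cutting procedure to compute (2), and they left open the uncertainty of the resulting predictions. If $f\in\mathcal C_n$, then $\hat f$ is at least as close to $f$ as $\tilde f$ is, in mean square over the design. A fitted model is, however, used at particular points, and one would like a comparable guarantee at each of them.

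We prove that there is essentially none. The constraint produces a bias, and this bias can concentrate at an interior point almost as strongly as the degree permits. The true function in our examples belongs to the model, so no approximation error is involved.

After a review of earlier work and the notation, section 2 explains the mechanism for one variable. Section 3 gives the sharp exponent in every dimension, then treats polynomial sample sizes and rates of convergence. Section 4 draws two practical consequences and section 5 concludes. The proofs are in the Appendix.

### 1.1 State of the art

Algorithms for monotone polynomial fitting go back to Hawkins [7]; see also [12, 16]. Curmei and Hall [4] proved consistency of multivariate shape-constrained polynomial regression, uniformly on interior compact sets. These works do not compare the pointwise risks of $\hat f$ and $\tilde f$.

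That comparison is classical for isotonic regression of $D$ normal means.

- Under a total order, the constraint reduces the mean squared error of every coordinate [10].
- Under a tree order, it can increase that of the root [11].
- Under any partial order, isotonic regression is a contraction in the supremum norm [13]. With equal variances, the loss at a point is therefore at most of order $\log D$.

Supremum norm stability is also known for rearrangement [3] and for certain univariate constrained B-spline fits [9]. Losses of efficiency are known for linear combinations of restricted means [5]. Our results concern the value of a monotone fit at one point, and exhibit a power of $D$.

Global suboptimality of nonparametric convex least squares in high dimension is proved in [8]; see also [17]. In our examples the constraint does not worsen the global error, and the pointwise loss appears already for one variable. From the lower bounds in [6, 8] we borrow the usual idea of adding many small bumps to a function which has some slack in the constraint.

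Finally, Shisha's device of adding a small linear function [14] shows that monotone polynomial approximation loses at most one derivative. For smoothness $r$, this changes the exponent of a statistical rate by $O(r^{-2})$. The loss in Theorem 4 is of order $r^{-1}$.

### 1.2 Notations, definitions and basic notions

We write $\langle P,R\rangle=I^{-1}\sum_iP(X_i)R(X_i)$, with norm $\|\cdot\|$, and use the same notation in fewer variables. Integrals are taken with respect to Lebesgue measure. The central cube is $Q_0=[-\frac12,\frac12]^V$.

When $f\in\mathcal C_n$, we have $\tilde f=f+\xi$, where $\xi$ is the centred Gaussian vector of $\mathcal P_n$ with $\operatorname{Var}\langle\xi,P\rangle=\sigma^2\|P\|^2/I$. The estimator $\hat f$ is the projection of $\tilde f$ on $\mathcal C_n$. We put
$$g=\hat f-f,\qquad m=\mathbb E g,\qquad M=\max_{Q_0}|m|,$$
$$\sigma_x^2=\operatorname{Var}\tilde f(x),\qquad s=\sigma\, n^{V/2}I^{-1/2}.$$
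Thus $m$ is the bias of the constrained fit, and $\sigma_x^2$ is the mean squared error of the unconstrained fit.

**Assumption A.** The grid satisfies $N\ge n^3$.

Under Assumption A and for large $n$, we have $\sigma_x\asymp s$ on $Q_0$.

**Proposition 1.** *If $f\in\mathcal C_n$, then for every $x\in Q$,*
$$\operatorname{Var}\hat f(x)\le\sigma_x^2,\qquad \mathbb E(\hat f(x)-f(x))^2\le D\,\sigma_x^2 .$$

The second bound would hold for any closed convex constraint. We shall see that monotonicity does not improve its exponent.

## 2 Univariate case

For one variable, any small enough finite set $Z$ can be made the set of active constraints, by taking $f'(x)=\prod_{z\in Z}(x-z)^2$. The error then satisfies $g'\ge0$ on $Z$.

**Theorem 1.** *Let $V=1$ and $\eta>0$. For every large enough $n$ there is $f\in\mathcal C_n$ such that, for every large enough $I$, some $x\in Q_0$ satisfies*
$$m(x)^2\ge D^{1-\eta}\sigma_x^2 .$$

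We describe the construction informally. It has three ingredients.

1. Near the origin, $Z$ is a lattice of step $4\pi/(3n)$. This is fine enough to integrate polynomials of degree $n$, so local averages of $g$ are nondecreasing. It is coarse enough for $g'$ to oscillate between the nodes.

2. To the left of the origin, each node has a twin at distance $n^{-2}$. The fit can follow the oscillations of the noise there only if $g$ has a slope of order $s$. Least squares therefore tilts the whole left part.

3. The node at the origin is moved by about $n^{-3/2}$. Local averages of $g$ may now drop at the origin, but a drop of size $s$ requires a spike of height about $s\sqrt n$.

Without a drop, the tilt pushes the left and right parts away from their true levels. This costs about as much, in squared error, as the spike. The optimal compromise therefore contains a spike of nearly that height.

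## 3 Multivariate case

### 3.1 A fixed model

In several variables, the partial derivatives of $f$ cannot be chosen independently. Their zeros on a grid can.

**Proposition 2.** *Let $\Gamma\subset[-1,1]$ be finite and nonempty, with $6|\Gamma|\le n$. For any subsets $Z_1,\dots,Z_V$ of $\Gamma^V$, there is $f\in\mathcal C_n$ such that the zero set of $\partial_vf$ in $Q$ is $Z_v$ for every $v$.*

This allows us to replace the two halves of section 2 by two cubes joined by a thin neck. The bias generated in a $V$-dimensional region then concentrates near one point.

**Theorem 2.** *Let $V\ge1$ and $\eta>0$. For every large enough $n$ there is $f\in\mathcal C_n$ such that, for every large enough $I$, some $x\in Q_0$ satisfies*
$$m(x)^2\ge D^{1-\eta}\sigma_x^2 .$$
*Consequently, for fixed $V$ and $n\to\infty$,*
$$\sup_{f\in\mathcal C_n}\ \liminf_{I\to\infty}\ \max_{x\in Q_0}\ \frac{\mathbb E(\hat f(x)-f(x))^2}{\mathbb E(\tilde f(x)-f(x))^2}=D^{1-o(1)} .$$

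### 3.2 Polynomial sample sizes

Theorem 2 does not bound the sample size that it needs. A second construction does, at the cost of one dimension. Its active constraints lie on three very close parallel hyperplanes.

**Theorem 3.** *Let $V\ge2$, let $r\ge2$ be an integer and let $0<\eta\le\frac12$. Suppose that $n\ge n_0(V,r,\eta)$, that Assumption A holds, and that $\rho$ satisfies*
$$n^{\eta-1}\le\rho\le n^{-\eta},\qquad s\le n^{-21V}\rho^{\,r}.$$
*Then there is $f\in\mathcal C_n$, depending on these parameters, with $\|f\|_{C^r(Q)}\le1$ and*
$$M\ge n^{-\eta}\rho^{-(V-1)/2}\,s .$$

Take $\rho=n^{\eta-1}$ with $\eta$ small. For fixed $\sigma$, the mean squared error is then multiplied by nearly $n^{V-1}$ as soon as $I$ exceeds a fixed power of $n$.

### 3.3 Rates of convergence

Let $\mathcal F_r$ be the class of functions on $Q$ which are nondecreasing in each variable and satisfy $\|f\|_{C^r(Q)}\le1$. Define
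$$\hat R_I=\min_{1\le n\le I^{1/(50V)}}\ \sup_{f\in\mathcal F_r}\ \max_{x\in Q_0}\ \mathbb E|\hat f(x)-f(x)| ,$$
and define $\tilde R_I$ in the same way from $\tilde f$.

**Theorem 4.** *Fix $V\ge2$, $\sigma>0$ and an integer $r>25V$. There are $c,C>0$ such that, for large $I$,*
$$\tilde R_I\le C\,I^{-\frac12+\frac{V}{4r}},$$
$$c\,I^{-\frac12+\frac{2V-1-24V^2/r}{4r}}\ \le\ \hat R_I\ \le\ C\,I^{-\frac12+\frac{2V}{4r}} .$$
*In particular, $\hat R_I/\tilde R_I$ grows at least like a power of $I$ when $r>48V$.*

For very smooth functions, the constrained fit in $V$ variables thus has the pointwise rate of an unconstrained fit in about $2V-1$ to $2V$ variables.

## 4 Practical consequences

### 4.1 Uncertainty intervals

The large error in Theorem 2 is systematic, because the variance is at most $\sigma_x^2$. Chebyshev's inequality gives the following statement.

**Corollary 1.** *For the polynomial $f$ and the point $x$ of Theorem 2, the interval $\hat f(x)\pm\frac12D^{(1-\eta)/2}\sigma_x$ contains $f(x)$ with probability at most $4D^{\eta-1}$.*

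Hence an interval centred at the constrained fit can fail even when it is far wider than the usual unconstrained interval.

### 4.2 Another fitting criterion

The loss can be avoided without changing the model or the constraint.

**Proposition 3.** *Let $\check f$ minimize $\max_{x\in Q}|P(x)-\tilde f(x)|/\sigma_x$ over $P\in\mathcal C_n$, ties being broken by the distance to $\tilde f$. Under Assumption A, for large $n$ and every $f\in\mathcal C_n$,*
$$\mathbb E\max_{x\in Q}\frac{(\check f(x)-f(x))^2}{\sigma_x^2}\le C_V\log n .$$

## 5 Perspectives and conclusions

For monotone polynomial least squares on a regular grid, the worst asymptotic loss at a point of $Q_0$ is $D^{1-o(1)}$. It comes from the combination of the constraint with the squared error criterion. The examples are specially constructed, and we make no claim about typical regression functions.

Three questions remain open.

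- At polynomial sample sizes, our bounds leave a gap between $n^{V-1}$ and $n^V$.
- Theorem 4 does not cover small smoothness, degrees above $I^{1/(50V)}$, or degrees chosen from the data. Its numerical constants have not been optimized.
- We have not treated convexity, or Chebyshev systems other than the monomials.

## Appendix: proofs

### Preliminaries

The degree $n$ is large, and Assumption A holds except in the proofs of Propositions 1 and 2. Constants do not depend on $n$ or $I$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. We use four standard facts.

**(F1)** For $P,R\in\mathcal P_n$,
$$\Big|\langle P,R\rangle-2^{-V}\int_QPR\Big|\le Cn^{-1}\|P\|\|R\|.$$
In one variable, the error of the midpoint rule is at most $CN^{-1}\int|(PR)'|$, and $\|P'\|_{L^2}\le Cn^2\|P\|_{L^2}$. The general case follows by taking tensor powers of the Gram matrix.

**(F2)** In one variable, $|P^{(j)}(z)|\le Cn^{j+1/2}\|P\|$ for $|z|\le\frac12$ and $j\le2$. Define polynomials $K_y$ and $J$ by $\langle P,K_y\rangle=P(y)$ and $\langle P,J\rangle=P'(0)$. Then $\|K_y\|^2\asymp n$ for $|y|\le\frac12$, and $\|J\|^2\asymp n^3$. These follow from (F1) and the classical estimates for Legendre polynomials [15]. By symmetry of the grid, $K_0$ is even and $J$ is odd.

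**(F3)** The Nikolskii and Markov inequalities give $\|P\|_{C^2(Q)}\le Cn^{V+4}\|P\|$ [2].

**(F4)** Bernstein's inequality gives $|\partial_v^jP|\le Cn^j\max_{Q_0}|P|$ on $[-\frac14,\frac14]^V$, for $j\le2$ [2].

A function $\varphi$ is *$\rho$-smooth* if $|\partial^\alpha\varphi|\le C_\alpha\rho^{-|\alpha|}$ for all $\alpha$. We fix an even $C^\infty$ function $\chi$, supported in $(-1,1)$, with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$.

**Lemma 1.** *Fix $\delta>0$. Let $n^{\delta-1}\le\rho\le1$ and let $\varphi$ be $\rho$-smooth.*

1. *Fix $q$ and $0\le\lambda<\lambda'\le1$. If $|\nu|_\infty\le\lambda n$, then $\varphi(x)e^{i\nu\cdot x}$ is at negligible $C^q(Q)$ distance from a polynomial of degree at most $\lambda'n$ in each variable, uniformly in $\nu$.*
2. *If $\varphi$ is supported in $[-\frac14,\frac14]^V$, $P\in\mathcal P_n$ and $|\nu|_\infty\ge3n/2$, then $|\int P\varphi\, e^{i\nu\cdot x}|\le C_A|\nu|^{-A}\|P\|$ for every $A$.*

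*Proof.* For item 1, put $x_v=\cos\theta_v$ and consider a Fourier coefficient of index $j$ with $|j|_\infty=|j_v|>\lambda'n$. The phase $\nu_v\cos\theta_v-j_v\theta_v$ has derivative at least $c|j_v|$ in modulus, and its higher derivatives are $O(|j_v|)$. After $A$ integrations by parts, the coefficient is $O((\rho|j_v|)^{-A})=O(|j|^{-\delta A})$. We truncate the Chebyshev series. This suffices because the derivatives of Chebyshev polynomials grow polynomially with the degree.

For item 2, choose $v$ with $|\nu_v|=|\nu|_\infty$ and put $x_v=\sin\theta$. Then $P$ is a trigonometric polynomial of degree $n$ in $\theta$, with coefficients bounded by $\max_Q|P|$. On the support of $\varphi$, each phase $\nu_v\sin\theta+j\theta$ with $|j|\le n$ has derivative at least $|\nu_v|/4$ in modulus. We integrate by parts as before and use (F3). ∎

**Lemma 2.** *Let $f\in\mathcal C_n$. Then $\|g\|\le\|\xi\|$ and $\|\xi-g\|\le\|\xi\|$. If $f+G\in\mathcal C_n$, then*
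$$\langle\xi-g,G-g\rangle\le0,\qquad \langle\xi-g,G\rangle\le\|\xi\|^2 .$$

*Proof.* The error $g$ is the projection of $\xi$ on the closed convex set $\mathcal C_n-f$, which contains $0$. This gives the first three inequalities. The last follows from them by Cauchy–Schwarz. ∎

Since $\mathbb E\|\xi\|^2=\sigma^2D/I\asymp s^2$, we have in particular $\|m\|\le Cs$.

### Proof of Proposition 1

Let $K_x\in\mathcal P_n$ represent evaluation at $x$, so that $\sigma_x^2=\sigma^2\|K_x\|^2/I$. Projections on convex sets are contractions, hence $g(x)$ is a $\|K_x\|$-Lipschitz function of $\xi$. The Gaussian Poincaré inequality gives the bound on the variance. Moreover, $\mathbb Eg(x)^2\le\|K_x\|^2\,\mathbb E\|\xi\|^2=D\sigma_x^2$. ∎

### Proof of Proposition 2

Let $p(t)=\prod_{y\in\Gamma}(t-y)$. For $y\in\Gamma$, let $L_y$ be the Hermite polynomial of degree less than $3|\Gamma|$ which equals $1$ at $y$, vanishes on $\Gamma\setminus\{y\}$, and satisfies $L_y'=L_y''=0$ on $\Gamma$. Put
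$$q_v(x)=\sum_{l=1}^Vp(x_l)^4+\sum_{y\in\Gamma^V\setminus Z_v}\ \prod_{l=1}^VL_{y_l}(x_l)^2 .$$
This polynomial is nonnegative and its zero set is $Z_v$. Each derivative $\partial_lq_v$ is divisible by $p(x_l)^2$. Define
$$f=\sum_{v=1}^V\int_0^{x_v}\big(q_v+A\,p(x_v)^2\big)\,dx_v\in\mathcal P_n .$$
Then $\partial_vf=q_v+p(x_v)^2(A+R_v)$, where the polynomial $R_v$ does not depend on $A$. It suffices to take $A>\max_v\max_Q|R_v|$. ∎

### Proof of Theorems 1 and 2

Theorem 1 is the case $V=1$. Fix $0<\delta<\min(\eta/2,\,1/(V+1))$ and put
$$\rho=n^{\delta-1},\quad \varepsilon=\rho^{V/2},\quad \omega=\tfrac34n,\quad \Delta=\pi/\omega,\quad a=n^{-2},\quad b=\varepsilon/n .$$
We shall prove that the quantity
$$\mathcal E=\varepsilon M+\sqrt\rho\,s$$
is at least $c\,s\,n^{-\delta V/2}$.

**The active constraints.** Let $\mathbf e_1$ be the first coordinate vector, $\gamma=1/50$ and $c^\pm=\pm4\rho\,\mathbf e_1$. Define
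$$B^-=c^-+[-\gamma,0]^V,\qquad B^+=c^++[0,\gamma]^V,\qquad \Omega=B^-\cup[c^-,c^+]\cup B^+ .$$
Let $\Omega_t$ be the closed $t$-neighbourhood of $\Omega$ for the supremum norm. Let $\Lambda_v$ be the lattice defined by $x_v\in\Delta\mathbb Z$ and $x_l\in\frac\Delta2\mathbb Z$ for $l\ne v$. We write $|\Lambda|$ for the volume of its cell.

For $v\ge2$, take $Z_v=\Lambda_v\cap\Omega_\rho$. To obtain $Z_1$, start from $\Lambda_1\cap\Omega_\rho$, move the points with $x_1=0$ by $b\,\mathbf e_1$, and add the points of $(\Lambda_1+a\mathbf e_1)\cap B^-$.

All coordinates of these points lie in a set $\Gamma\subset[-2\gamma,2\gamma]$ with $|\Gamma|\le12\gamma/\Delta+3\le n/6$. Let $f$ be given by Proposition 2. Then
$$\partial_vg\ge0\quad\text{and}\quad\partial_vm\ge0\qquad\text{on }Z_v . \tag{3}$$

Every nonzero frequency of the lattice dual to $\Lambda_v$ has a coordinate of modulus at least $2\omega=3n/2$. Let $\varphi$ be $\rho$-smooth and supported in $[-\frac14,\frac14]^V$. Poisson summation and Lemma 1 give, for any translate $\Lambda$ of $\Lambda_v$ and any $P\in\mathcal P_n$,
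$$|\Lambda|\sum_{x\in\Lambda}\varphi(x)P(x)=\int\varphi P+(\text{negligible})\,\|P\| . \tag{4}$$

**Test functions.** Call $H$ a test function if it has the following properties:

- it is at negligible $C^1$ distance from $\mathcal P_n$;
- its $L^2$ norm is bounded by a constant;
- $\partial_vH\ge0$ on $Z_v$ for every $v$.

Add a negligible positive multiple of $\sum_vx_v$ to its polynomial approximation. This gives $H^*\in\mathcal P_n$ with $\partial_vH^*>0$ on $Z_v$. Since $\partial_vf>0$ outside $Z_v$, compactness gives $f+tH^*\in\mathcal C_n$ for all small $t>0$.

For each $n$ we use only finitely many test functions, none depending on $I$. Hence one value $t=t(n)$ serves for all of them. Take $I$ so large that Assumption A holds and $s\le t/n$. Lemma 2 and (F1) give
$$\mathbb E\langle\xi,H^*\rangle\le2^{-V}\,\mathbb E\int gH+Cs/n . \tag{5}$$
This remains true if $H$ is selected from the finite family after seeing $\xi$.

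Our test functions use the following wave packets in one variable. With $\chi_y(x)=\chi((x-y)/\rho)$, let
$$U_y=\operatorname{Re}\big(i\omega^{-3}e^{i\omega x}(\partial-i\omega)^2\chi_y\big),\qquad w_y=U_y' .$$
They are supported in $(y-\rho,y+\rho)$, and differentiation gives
$$w_y=\chi_y\cos\omega x+O(n^{-\delta}),\qquad w_y'=-\omega^{-3}\sin(\omega x)\,(\partial^2+\omega^2)^2\chi_y . \tag{6}$$
In particular, $w_y'$ vanishes on $\Delta\mathbb Z$.

We also fix a $\rho$-smooth function $\Theta$, with $0\le\Theta\le1$, equal to $1$ on $\Omega_{2\rho}$ and to $0$ outside $\Omega_{3\rho}$.

**Step 1: the means of the bias on the two cubes.** Put
$$h(x)=1-c_0\int_{-\infty}^x\frac{\sin\omega u}{u}\chi(u/\rho)\,du-\frac2\varepsilon w_0(x),$$
where $c_0$ is chosen so that $h=-1$ on $[\rho,\infty)$. The complete integral tends to $\pi$, so $0<c_0<1$. We have $h=1$ on $(-\infty,-\rho]$, $|h|\le C/\varepsilon$, and $h'=0$ on $\Delta\mathbb Z\setminus\{0\}$. Moreover,
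$$h'(b)\ge-c_0\omega+\frac2\varepsilon\,\omega\sin(3\varepsilon/4)\ge0 .$$

Since $\sin(\omega u)/u=\int_0^\omega\cos(\nu u)\,d\nu$, Lemma 1 approximates $h$ in degree $0.9n$. It approximates $\Theta$ in degree $0.1n$. Hence $\frac12(h(x_1)+1)\Theta$ and $\frac12(h(x_1)-1)\Theta$ are test functions.

They coincide with $\mathbf 1_{B^-}$ and $-\mathbf 1_{B^+}$ respectively, except on two sets. On a set of measure $O(\rho)$, they are bounded by $1$. On a subset of $Q_0$ of measure $O(\rho^V)$, they are bounded by $C/\varepsilon$. The left side of (5) is zero for these deterministic functions, and $\rho^V/\varepsilon=\varepsilon$. Therefore
$$\int_{B^-}m\ge-C\mathcal E,\qquad \int_{B^+}m\le C\mathcal E . \tag{7}$$

**Step 2: the smoothed bias is small on both cubes.** Let $\bar m$ be the convolution of $m$ with the probability density proportional to $\prod_v\chi(x_v/\rho)$. Let $\phi$ be a function whose supremum and Lipschitz constant are bounded. This convolution changes $\phi\mathbf 1_{B^\pm}$ by $O(\sqrt\rho)$ in $L^2$, so
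$$\int_{B^\pm}\phi\, m=\int_{B^\pm}\phi\,\bar m+O(\sqrt\rho\,s). \tag{8}$$

By (3) and (4), every $\partial_v\bar m$ is nonnegative on $B^\pm$, up to a negligible multiple of $s$.

On the segment $[c^-,c^+]$, the quadrature (4) for $\partial_1\bar m$ also involves nodes with $x_1=0$. At these nodes, (3) and (F4) give $\partial_1m\ge-Cbn^2M$. Their total weight is $O(\Delta/\rho)$. Integrating along the segment, whose length is $8\rho$, we obtain
$$\bar m(c^-)\le\bar m(c^+)+C\mathcal E .$$

The point $c^+$ is the lowest corner of $B^+$, so (7) and (8) give $\bar m(c^+)\le C\mathcal E$. The point $c^-$ is the highest corner of $B^-$, so $\bar m\le C\mathcal E$ on all of $B^-$. Together with (7), this implies $\int_{B^-}|\bar m|\le C\mathcal E$. The argument for $B^+$ is symmetric. By (8),
$$\Big|\int_{B^\pm}\phi\, m\Big|\le C\mathcal E . \tag{9}$$

**Step 3: the noise forces a bias.** Let $S$ be the cube with the same centre as $B^-$ and half its side. Take a smooth $\psi\ge0$, with bounded derivatives, supported in $B^-$ and equal to $1$ on $S$.

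Choose $\asymp\rho^{-V}$ disjoint cubes of side $2\rho$ in $S$. For each centre $y$, put $W_y(x)=\prod_vw_{y_v}(x_v)$, and let $W_y^*$ be its polynomial approximation from Lemma 1. By (6), $\|W_y^*\|^2\asymp\rho^V$. Define
$$W=\sum_y\operatorname{sign}\langle\xi,W^*_y\rangle\,W_y,\qquad H=W+C_1x_1\Theta .$$

By (6), $\partial_vW=0$ on $\Lambda_v$, and $|\partial_1W|\le Cn^2a=C$ on $\Lambda_1+a\mathbf e_1$. The function $W$ vanishes near the moved nodes. Thus $H$ is a test function for a large constant $C_1$, whatever the signs. We use the same linear correction in $H^*$ for all signs. Then
$$\mathbb E\langle\xi,H^*\rangle=\sum_y\mathbb E|\langle\xi,W_y^*\rangle|\asymp\sigma I^{-1/2}\rho^{-V/2}=s\,n^{-\delta V/2}. \tag{10}$$
By (9), $|\int m\,x_1\Theta|\le C\mathcal E$. It remains to bound $\mathbb E\int gW$.

We can write $U_{y_1}=n^{-1}(\varphi_1\cos\omega x_1+\varphi_2\sin\omega x_1)$, where $\varphi_1,\varphi_2$ are $\rho$-smooth and supported in $(y_1-\rho,y_1+\rho)$. Put $F_j=\partial_1g\cdot\varphi_j(x_1)\prod_{v\ge2}w_{y_v}(x_v)$. Integration by parts gives
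$$\int gW_y=-\frac1n\int\big(F_1\cos\omega x_1+F_2\sin\omega x_1\big). \tag{11}$$

For $\tau\in\{0,a\}$, Poisson summation gives
$$|\Lambda|\sum_{x\in\Lambda_1}e^{i\omega x_1}F_j(x+\tau\mathbf e_1)=2\int F_j\cos\omega(x_1-\tau)+(\text{negligible})\,\|g\| .$$
Indeed, after expanding the factors $w_{y_v}$ into exponentials, every other term has a frequency coordinate of modulus at least $3\omega$, and Lemma 1 applies.

Since $\sin\omega a\asymp1/n$, these two identities determine $\int F_j\cos\omega x_1$ and $\int F_j\sin\omega x_1$ from the lattice sums, with coefficients $O(n)$. This factor is cancelled by the $1/n$ in (11). By (3), $\partial_1g\ge0$ at every node involved. Summing over $y$ and using (4), we get, up to a negligible multiple of $\|g\|$,
$$\Big|\int gW\Big|\le C|\Lambda|\sum_{x\in\Lambda_1\cup(\Lambda_1+a\mathbf e_1)}\psi(x)\,\partial_1g(x)=-2C\int g\,\partial_1\psi .$$
The right side is linear in $g$. By (9), its expectation is at most $C\mathcal E$.

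**Conclusion.** Inequalities (5) and (10) now give
$$c\,s\,n^{-\delta V/2}\le\rho^{V/2}M+\sqrt\rho\,s .$$
Since $\delta(V+1)<1$, the last term is of smaller order than the left side. Hence $M\ge c\,s\,n^{V/2-\delta V}$. As $\sigma_x\asymp s$ on $Q_0$ and $2\delta<\eta$, the first assertion follows. Proposition 1 supplies the matching upper bound. ∎

### Proof of Theorem 3

Multiplying $f$ and $\sigma$ by the same constant multiplies $M$ and $s$ by this constant. It therefore suffices to obtain $\|f\|_{C^r}\le C_*$ when $s\le C_*n^{-21V}\rho^r$, for a constant $C_*=C_*(V,r)$.

Put $k=V-1$ and $x=(u,z)\in[-1,1]^k\times[-1,1]$. In this proof, $\partial_v$ denotes a derivative in $u_v$. Let
$$\delta=\eta/V,\quad\rho_0=n^{\delta-1},\quad\varepsilon=\rho^{k/2},\quad a=\rho_0/n,\quad b=\varepsilon/n,\quad d=n^{-V}.$$
Then $\rho_0\le\rho$ and $a,b\ge d$. We call the hyperplanes $z=-a$, $z=0$ and $z=b$ the *sheets*, and write $P_y=P(\cdot,y)$. Finally, set
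$$B^-=[-1,0]^k,\qquad B^+=[0,1]^k,\qquad\ell(u)=\sum_vu_v,\qquad\mathcal E=\varepsilon M+\sqrt\rho\,s .$$

**The regression function.** Let $p(z)=z(z+a)(z-b)$ and $f_0=p(z)^2\ell(u)+C_0z$, where the constant $C_0$ ensures $\partial_zf_0\ge1$. Put $T=s\,n^{8V}\le1$. We claim the following.

> **(S)** If $G\in\mathcal P_n$, $\|G\|_{C^2}\le T$, and every $\partial_vG\ge0$ on the sheets, then $f_0+G+(s/n)\ell\in\mathcal C_n$.

Monotonicity in $z$ is clear. If $\theta$ is the distance from $z$ to the nearest root of $p$, then $|p(z)|\ge\theta d^2/4$. Hence
$$\partial_v(f_0+G)\ge d^4\theta^2/16-T\theta\ge-4T^2d^{-4}=-4s^2n^{20V}\ge-s/n,$$
which proves (S).

Fix a smooth nondecreasing $\zeta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
$$\beta(u)=e^{\ell(u)}\sum_v\zeta(u_v/\rho),\qquad f_1=s\,n^{6V}\big[(z-b)^2\beta(u)-z^2(z+a)^2\beta(-u)\big].$$
Every $\partial_vf_1$ is nonnegative, and it vanishes on $B^-\times\{-a,0\}$ and on $B^+\times\{b\}$.

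Lemma 1 and a linear correction give $F_1\in\mathcal P_n$ with all $\partial_vF_1\ge0$, whose $C^r$ distance to $f_1$ is a negligible multiple of $s$. We have $\|F_1\|_{C^2}\le T/2$ and $\|F_1\|_{C^r}\le Cs\,n^{6V}\rho^{-r}\le1$.

Take $f=f_0+F_1$. It belongs to $\mathcal C_n$, and its $C^r$ norm is bounded by a constant $C_*(V,r)$. Up to a negligible multiple of $s$,
$$\partial_vg\ge0\quad\text{on }B^-\times\{-a,0\}\text{ and on }B^+\times\{b\}. \tag{12}$$

**The error on the sheets.** Let $\Pi$ be the orthogonal projection on the span of the products $P(u)K_y(z)$, where $P$ has degree at most $n$ in each variable and $y\in\{-a,0,b\}$. This space has dimension $3(n+1)^k$, so $\mathbb E\|\Pi\xi\|^2\le Cs^2/n$. The polynomial $g-\Pi g$ vanishes on the sheets.

On the event $\|\xi\|\le ns$, (F3) shows that (S) applies to $G=F_1+g-\Pi g$. Lemma 2 then gives $\langle\xi-g,-\Pi g+(s/n)\ell\rangle\le0$, and so
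$$\|\Pi g\|^2\le\|\Pi\xi\|^2+C(s/n)\|\xi\| .$$
The complementary event contributes at most $\mathbb E\|\xi\|^4/(ns)^2\le Cs^2/n^2$ to $\mathbb E\|\Pi g\|^2$. Thus $\mathbb E\|\Pi g\|^2\le Cs^2/n$. By (F2), for $y\in\{-a,0,b\}$,
$$\mathbb E\|g_y\|\le Cs,\qquad\mathbb E\|g_y-g_0\|\le Cn|y|\,s\le C\sqrt\rho\,s . \tag{13}$$

**Test functions.** Let $O^-=\{\max_vu_v\le\rho\}$ and $O^+=\{\min_vu_v\ge-\rho\}$. The functions $H$ used below are sums of two terms, each the product of a polynomial in $z$ and a $\rho_0$-smooth function of $u$. They satisfy:

- $\|H\|_{L^2}\le C\sqrt n$;
- $|\partial_vH|\le Cn^2/\varepsilon$ on the sheets;
- $\partial_vH\ge0$ on $O^-\times\{-a,0\}$ and on $O^+\times\{b\}$.

Put $t=ns$. On the rest of the sheets,
$$\partial_vf_1\ge c\,s\,n^{6V}d^4=c\,s\,n^{2V},\qquad t|\partial_vH|\le Cs\,n^{(V+5)/2}.$$
The first bound dominates because $V\ge2$.

Approximate the factors in $u$ by Lemma 1 and add a negligible multiple of $\ell$. This gives $H^*\in\mathcal P_n$ with $\partial_v(F_1+tH^*)\ge0$ on the sheets. By (F3), statement (S) applies to $F_1+tH^*$. Hence $f+t(H^*+n^{-2}\ell)\in\mathcal C_n$, and Lemma 2 yields
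$$\mathbb E\langle\xi,H^*\rangle\le\mathbb E\langle g,H^*\rangle+Cs/n . \tag{14}$$

**Step 1: the means of the bias.** Since $na$ and $nb$ tend to zero, (F2) gives $K_0\asymp n$ on the sheets, $J(b)\asymp n^3b$ and $-J(-a)\asymp n^3a$. The polynomial $L=K_0(b)J/J(b)$ therefore satisfies
$$L(0)=0,\qquad L(b)=K_0(b),\qquad-Cn/\varepsilon\le L(-a)<0,$$
$$\|L\|\le C\sqrt n/\varepsilon,\qquad|\langle P,L\rangle|\le C|P'(0)|/(n\varepsilon).$$

Let $A^-(u)=\prod_v(1-\zeta(u_v/\rho-1))$ and $A^+(u)=A^-(-u)$. Then $A^\pm=1$ on $O^\pm$, the function $A^+$ is nondecreasing, and $A^-A^+$ is supported in $[-2\rho,2\rho]^k$. Define
$$H^-=K_0(z)A^--L(z)A^-A^+,\qquad H^+=-K_0(z)A^+(1-A^-)-L(z)A^-A^+ .$$
Both are constant on $O^-\times\{0\}$ and on $O^+\times\{b\}$, and nondecreasing on $O^-\times\{-a\}$. So (14) applies to them, with zero on the left side.

By (F4), the term containing $L$ contributes at most $C\rho^kM/\varepsilon=C\varepsilon M$. In the other term, $K_0$ evaluates $m$ on the sheet $z=0$. Its factor in $u$ differs from $\mathbf 1_{B^-}$, or from $-\mathbf 1_{B^+}$, on a set of measure $O(\rho)$. With (F1) and (13), we obtain
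$$\int_{B^-}m_0\ge-C\mathcal E,\qquad\int_{B^+}m_b\le C\mathcal E .$$

**Step 2: the bias is small on both cubes.** By (12), $m_0$ is nondecreasing on $B^-$ and $m_b$ is nondecreasing on $B^+$, up to negligible multiples of $s$. By (F4), $|m_0(0)-m_b(0)|\le C\varepsilon M$.

As in the previous proof, it follows that $m_0\le C\mathcal E$ on $B^-$ and $m_b\ge-C\mathcal E$ on $B^+$. Combining this with Step 1 and (13) gives
$$\int_{B^-\cup B^+}|m_y|\le C\mathcal E\qquad\text{for }y\in\{-a,0,b\}. \tag{15}$$

**Step 3: the noise forces a bias.** Put $R=(K_0-K_{-a})/\rho_0$. By (F2), $\|K_0-K_{-a}-aJ\|\le Ca^2n^{5/2}$, so $\|R\|\asymp\sqrt n$. Since $K_0$ is even,
$$|R(0)|=\frac{|K_0(0)-K_0(-a)|}{\rho_0}\le\frac{Cn^3a^2}{\rho_0}=Cn\rho_0 .$$
By (F2), $|R(-a)|\le Cn\rho_0$ as well.

Choose $\asymp\rho_0^{-k}$ disjoint cubes of side $2\rho_0$ in $S=[-\frac34,-\frac14]^k$. For the cube with centre $y^{(j)}$, let
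$$W_j(u)=\rho_0\,\partial_1\prod_v\chi\big((u_v-y^{(j)}_v)/\rho_0\big),$$
with polynomial approximation $W_j^*$. Define
$$W=\sum_j\operatorname{sign}\langle\xi,RW_j^*\rangle\,W_j,\qquad H=R(z)W+C_1K_0(z)\,\ell\,(A^-+A^+-A^-A^+).$$

On the sheets $z=0$ and $z=-a$ we have $|\partial_v(RW)|\le Cn$, and $W$ vanishes near $O^+$. Hence $H$ is a test function for a large constant $C_1$. With the same linear correction for all signs,
$$\mathbb E\langle\xi,H^*\rangle\asymp\sigma I^{-1/2}\sqrt n\,\rho_0^{-k/2}=s\,n^{-\delta k/2}.$$

By (13) and (15), the second term of $H$ contributes at most $C\mathcal E$ to $\mathbb E\langle g,H^*\rangle$. By (F1) and (13), the first term contributes
$$2^{-k}\rho_0^{-1}\,\mathbb E\int(g_0-g_{-a})W+O(s/n).$$

Take a fixed smooth $\psi\ge0$, supported inside $B^-$ and equal to $1$ on $S$. For $y\in\{-a,0\}$, integration by parts and (12) give, up to a negligible multiple of $s$,
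$$\rho_0^{-1}\Big|\int g_yW\Big|\le\int\psi\,\partial_1g_y=-\int g_y\,\partial_1\psi .$$
By (15), the expectation of the right side is at most $C\mathcal E$.

**Conclusion.** Inequality (14) becomes
$$c\,s\,n^{-\delta k/2}\le\rho^{k/2}M+\sqrt\rho\,s .$$
Here $\sqrt\rho\le n^{-\eta/2}$ and $\delta k<\eta$. For large $n$, we conclude that $M\ge n^{-\eta}\rho^{-k/2}s$. ∎

### Proof of Theorem 4

Every degree in the stated range satisfies Assumption A.

**Upper bounds.** Take $n=\lceil I^{1/(2r)}\rceil$, which lies in the range because $r>25V$. We use the simultaneous Jackson theorem [1]: for $\|f\|_{C^r(Q)}\le1$, there is $P\in\mathcal P_n$ with
$$\|f-P\|_{C^0(Q)}\le Cn^{-r},\qquad\|f-P\|_{C^1(Q)}\le Cn^{1-r}.$$
Write $\tilde f=\mathbb E\tilde f+\xi$. The polynomial $\mathbb E\tilde f$ is the orthogonal projection of $f$ on $\mathcal P_n$, so $\|\mathbb E\tilde f-P\|\le Cn^{-r}$. By (F2), for $x\in Q_0$,
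$$\mathbb E|\tilde f(x)-f(x)|\le Cn^{V/2}(n^{-r}+I^{-1/2}).$$
This is the bound on $\tilde R_I$.

For $f\in\mathcal F_r$, the polynomial $P_1=P+Cn^{1-r}\sum_vx_v$ belongs to $\mathcal C_n$. Hence $\|\hat f-P_1\|\le\|\tilde f-P_1\|\le\|\xi\|+Cn^{1-r}$. By (F2), and since $V\ge2$,
$$\mathbb E|\hat f(x)-f(x)|\le Cn^{V/2}(s+n^{1-r})\le Cn^VI^{-1/2}.$$

**Lower bound for small degrees.** Let $n_*=I^{(1-V/r)/(2r)}$ and suppose that $n<n_*$. With $\lambda=10(n+1)$, the function $f=c(x_1+\lambda^{-r}\sin\lambda x_1)$ belongs to $\mathcal F_r$ for a small constant $c$.

The sine has more than $n+1$ alternating extrema on $[-\frac12,\frac12]$. Every element of $\mathcal P_n$, and in particular $\mathbb E\hat f$, therefore differs from $f$ by at least $c\lambda^{-r}$ somewhere on $Q_0$. This is at least $c'I^{-1/2+V/(2r)}$.

**Lower bound for the other degrees.** Let $n_*\le n\le I^{1/(50V)}$. Apply Theorem 3 with $\eta=1/r$ and
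$$\rho=\max\big(n^{1/r-1},\ (s\,n^{21V})^{1/r}\big).$$
This choice is allowed, because $s\,n^{21V}\le\sigma n^{-7V/2}\le1/n$. It satisfies
$$\rho^{-1}\ge c\,n^{-22V/r}\min(n,I^{1/(2r)})\ge c\,n^{-22V/r}n_* .$$
We obtain $f\in\mathcal F_r$ with
$$M\ge c\,I^{-1/2}\,n^{V/2-11V^2/r}\,n_*^{(V-1)/2}\ge c\,I^{-1/2}\,n_*^{(2V-1)/2-11V^2/r},$$
where the last step uses $r>22V$. Finally,
$$(1-V/r)(2V-1-22V^2/r)\ge2V-1-24V^2/r .$$
This proves the lower bound. For $r>48V$, the right side exceeds $3V/2-1\ge V$, which gives the last assertion. ∎

### Proof of Proposition 3

The true function is feasible, so the triangle inequality gives
$$\max_{x\in Q}\frac{|\check f(x)-f(x)|}{\sigma_x}\le2\max_{x\in Q}\frac{|\xi(x)|}{\sigma_x}.$$
We have $\xi(x)/\sigma_x=\langle Z,K_x/\|K_x\|\rangle$, where $Z$ is a standard Gaussian vector of $\mathcal P_n$. Constants belong to $\mathcal P_n$, so $\|K_x\|\ge1$. By (F3), the map $x\mapsto K_x/\|K_x\|$ is then $Cn^{V+4}$-Lipschitz.

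A net of $n^{O(1)}$ points therefore approximates the maximum within $\|Z\|/D$. The expected maximum of the squares of $n^{O(1)}$ standard normal variables is $O(\log n)$, and the result follows. ∎

## References

[1] T. Bagby, L. Bos and N. Levenberg. Multivariate simultaneous approximation. *Constructive Approximation*, 18, 2002.

[2] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

[3] V. Chernozhukov, I. Fernández-Val and A. Galichon. Improving point and interval estimators of monotone functions by rearrangement. *Biometrika*, 96, 2009.

[4] M. Curmei and G. Hall. Shape-constrained regression using sum of squares polynomials. arXiv:2004.03853.

[5] M. A. Fernández, C. Rueda and B. Salvador. The loss of efficiency estimating linear functions under restrictions. *Scandinavian Journal of Statistics*, 26, 1999.

[6] Q. Han, T. Wang, S. Chatterjee and R. J. Samworth. Isotonic regression in general dimensions. *Annals of Statistics*, 47, 2019.

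[7] D. M. Hawkins. Fitting monotonic polynomials to data. *Computational Statistics*, 9:233–247, 1994.

[8] G. Kur, F. Gao, A. Guntuboyina and B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. *Annals of Statistics*, 52:2791–2815, 2024.

[9] T. M. Lebair and J. Shen. Uniform Lipschitz property of nonnegative derivative constrained B-splines and applications to shape constrained estimation. Preprint, 2015.

[10] C.-I. C. Lee. The quadratic loss of isotonic regression under normality. *Annals of Statistics*, 9, 1981.

[11] C.-I. C. Lee. Quadratic loss of order restricted estimators for treatment means with a control. *Annals of Statistics*, 16, 1988.

[12] K. Murray, S. Müller and B. A. Turlach. Fast and flexible methods for monotone polynomial fitting. *Journal of Statistical Computation and Simulation*, 86:2946–2966, 2016.

[13] T. Robertson, F. T. Wright and R. L. Dykstra. *Order Restricted Statistical Inference*. Wiley, 1988.

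[14] O. Shisha. Monotone approximation. *Pacific Journal of Mathematics*, 15, 1965.

[15] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[16] F. Wahl and T. Espinasse. Multivariate parametric regression under shape constraints. Preprint hal-01262601v2, 2017.

[17] *Risk and bias of least squares in convex and Lipschitz regression*. arXiv:2612.35456, 2026.
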